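# Hiding Poissonian common noise in a linear mean-field control problem: Integrality, tail threshold and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a planner can keep the conditional law of a population continuous when every agent must jump at each common shock. We consider the scalar dynamics $dX_t=-\kappa X_t\,dt+\sigma\,dW_t+\alpha_t\,d\widetilde N_t$, where $N$ is a common Poisson process of rate $\lambda$. For the action set $\{a,-b\}$ with $a,b>0$ and for $\kappa>0$, the shocks can be hidden forever from some initial law if and only if $a=b$ and $\beta=2\lambda/\kappa$ is an integer. For the actions $\pm1$, $\beta\ge1$ and $\sigma=0$, the least long-run jump size of the conditional law is $|\sin\pi\beta|\,2^{-\beta}$ up to a polynomial factor in $\beta$. A weaker exponential lower bound holds for every $\sigma$. On a finite horizon, outside the integer case, two actions cannot hide any shock if the initial law satisfies Carleman's condition, and the resulting tail threshold is sharp. With three actions, not all of one sign, the shocks can be hidden from an initial law with exponential tails.

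## 1 Introduction

In mean-field control (MFC) with Poissonian common noise, a planner steers a population that is hit by simultaneous shocks. Hernández-Hernández and Ricalde-Guerrero [7] studied propagation of chaos for such dynamics. Bo, Wang, Wei and Yu [3] considered controlled jump sizes, non-convex action sets and dependence on the joint law of state and control. Their paper [4] treats the existence of optimal controls when the jumps are uncontrolled.

The discontinuity of the conditional law is central to [3]. At a shock, this law undergoes a *generalized measure shift*, which makes the Hamilton–Jacobi–Bellman equation nonlocal and distinguishes the model from one with idiosyncratic jumps. Remark 4.4 of [3] asserts that the state and its conditional law have the same jump times. There are easy exceptions, such as a shock that reflects a symmetric population. The harder question is whether a planner can remove the discontinuity when every agent is translated by a nonzero amount. Randomized actions, whose role in MFC was shown by Motte and Pham [11], might let the agents exchange places. However, the choice of jumps also fixes the compensating drift, which may destroy the balance before the next shock.

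We study this question for a linear model whose jump term is that of the example in [3, Section 5], with a compact action set $U\subset\mathbb R\setminus\{0\}$. We know of no earlier criterion for continuity of the conditional law in this setting, or lower bound on its jumps that holds for all controls. The difficulty is specific to jumps: under Brownian common noise, any mean-zero randomization of the loading removes the martingale term of the Fokker–Planck equation.

Call $U=\{a,-b\}$ *resonant* if $a=b$, $\kappa>0$ and $\beta=2\lambda/\kappa$ is an integer.

Our first contribution settles the assertion of [3] for this model on a finite horizon (Theorems 3.2 and 3.5). It holds for all controls and all initial laws with an exponential moment exactly when $U$ has one sign or is a non-resonant pair $\{a,-b\}$. For non-resonant pairs we find the sharp tail threshold. For example, the shocks can be hidden from some initial law that integrates $\exp(|x|/\log^p(e+|x|))$ if and only if $p>1$.

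Our second contribution is an integrality theorem (Theorem 4.1). For $U=\{a,-b\}$ and $\kappa>0$, the long-run average jump of the conditional law can be made arbitrarily small exactly in the resonant case. The same condition decides whether the population can track a deterministic flow with arbitrarily small long-run error.

Our third contribution is quantitative (Theorem 5.1). For $U=\{-1,1\}$, $\beta\ge1$ and $\sigma=0$, the least long-run jump size $\mathsf j$ satisfies
$$c\,\beta^{-4}\,|\sin\pi\beta|\,2^{-\beta}\le \mathsf j\le 3\,|\sin\pi\beta|\,2^{-\beta}.$$
For $\sigma>0$ the upper bound persists, and $\mathsf j\ge\sin^2(\pi\beta)e^{-C(\beta+\sigma^2/\kappa)}$.

Several ideas are borrowed. When $\sigma=0$, a stationary state with hidden shocks is a pair of equally distributed variables satisfying Stein's linear regression condition [12, 13]. The resonant example is the Ehrenfest urn, and the sharp lower bound uses the binomial Stein operator [6] with a non-integer parameter. An integrality obstruction of a similar kind is known for the Dean–Kawasaki equation [9]. The heavy-tailed construction starts from Ingham's product [8].

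Section 2 formulates the problem. Sections 3 and 4 treat finite and infinite horizons, and Section 5 gives the quantitative bounds. Auxiliary results are proved in Appendix A.

*Notations.*

| Symbol | Meaning |
|---|---|
| $\mathcal P_2$ | Laws on $\mathbb R$ with finite second moment |
| $\mathcal W_1$ | The 1-Wasserstein distance |
| $\langle\varphi,m\rangle$ | $\int\varphi\,dm$ |
| $e_\xi$, $\hat m(\xi)$ | $e_\xi(x)=e^{i\xi x}$ and $\hat m(\xi)=\langle e_\xi,m\rangle$ |
| $\mathcal L(\cdot\mid N)$ | Conditional law given the path of $N$ |

## 2 Setup and Problem Formulation

### 2.1 The controlled dynamics

Fix $\lambda>0$, $\kappa,\sigma\ge0$ and a compact set $U\subset\mathbb R\setminus\{0\}$. As in [3, Section 4], a product space carries four independent objects: a Brownian motion $W$, a Poisson process $N$ of rate $\lambda$, an initial state $X_0\sim\mu_0\in\mathcal P_2$, and i.i.d. uniform variables $(I_k)$ known at time zero. A *control* is a predictable $U$-valued process $\alpha$, written $\alpha_{t-}$ in [3]. With $\widetilde N_t=N_t-\lambda t$, the state is
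$$X_t=e^{-\kappa t}X_0+\int_0^te^{-\kappa(t-s)}\big(\sigma\,dW_s+\alpha_s\,d\widetilde N_s\big).\tag{2.1}$$
A *shock* is a jump time of $N$. Since $0\notin U$, the state jumps at every shock.

Let $\mu_t=\mathcal L(X_t\mid N)$ and $\rho_t=\mathcal L((X_{t-},\alpha_t)\mid N)$. By Fubini's theorem, $\rho$ is predictable in the filtration of $N$. For a law $\rho$ on $\mathbb R\times U$, let $\rho^X$ be its first marginal and $S\rho$ its image under $(x,u)\mapsto x+u$. Thus $S$ is the generalized measure shift of [3]. Put
$$D\rho=S\rho-\rho^X,\qquad L_u\varphi=-(\kappa x+\lambda u)\varphi'+\tfrac12\sigma^2\varphi''.$$
Itô's formula, applied for a fixed path of $N$, gives
$$d\langle\varphi,\mu_t\rangle=\langle L\varphi,\rho_t\rangle\,dt+\langle\varphi,D\rho_t\rangle\,dN_t,\qquad\varphi\in C_b^2.\tag{2.2}$$
The averages $\bar\mu_t=\mathbb E\mu_t$ and $\bar\rho_t=\mathbb E\rho_t$ therefore satisfy
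$$\frac d{dt}\langle\varphi,\bar\mu_t\rangle=\langle L\varphi,\bar\rho_t\rangle+\lambda\langle\varphi,D\bar\rho_t\rangle.\tag{2.3}$$

**Remark 2.1.** All controls below are strict. The relaxed formulation of [3, Section 2.3] averages the jump size and is not equivalent here. For $U=\{-1,1\}$, $\kappa=\sigma=0$ and $X_0=0$, every strict control has $\mathbb EX_T^2=\lambda T$, while the averaged control $\frac12(\delta_{-1}+\delta_1)$ gives $0$. So [3, Proposition 3.16] fails for this model. See [2] for the corresponding issue with controlled diffusions.

### 2.2 The cost functionals

We consider
$$J_T(\alpha)=\mathbb E\int_0^T\mathcal W_1(\rho_t^X,S\rho_t)\,dt=\frac1\lambda\,\mathbb E\sum_{t\le T}\mathcal W_1(\mu_{t-},\mu_t),\qquad F_T(\alpha)=\mathbb E\int_0^T\mathcal W_1(\mu_t,\bar\mu_t)\,dt.$$
The first is an extended MFC cost that measures the jumps of the conditional law. The second measures its randomness. By convexity, $\mathbb E\int_0^T\mathcal W_1(\mu_t,\nu_t)\,dt\ge F_T/2$ for every deterministic flow $\nu$. The long-run values are
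$$\mathsf j(\mu_0)=\inf_\alpha\limsup_{T\to\infty}\frac{J_T(\alpha)}T,\qquad \mathsf f(\mu_0)=\inf_\alpha\limsup_{T\to\infty}\frac{F_T(\alpha)}T.$$
A control *hides the shocks* on a time interval if $t\mapsto\mu_t$ is a.s. continuous there.

**Lemma 2.2.** For each real $\varphi\in C_c^2$ there is a constant $C$, independent of $\alpha$ and $T$, such that
$$\mathbb E\int_0^T(T-t)\langle\varphi,D\rho_t\rangle^2dt\le C(1+T)\min\{J_T(\alpha),F_T(\alpha)\}.$$

### 2.3 Two actions

Let $U=\{a,-b\}$ with $a,b>0$, and set
$$\ell=a+b,\qquad \xi_*=2\pi/\ell,\qquad\omega=e^{ib\xi_*}\neq1.$$
For $\rho$ with finite first moment, let $f$ and $f^+$ be the Fourier transforms of $\rho^X$ and $\rho(\cdot\times\{a\})$. Direct computation gives
$$\langle Le_\xi,\rho\rangle=-\kappa\xi f'-\tfrac12\sigma^2\xi^2f-i\lambda\xi(\ell f^+-bf),\tag{2.4}$$
$$D\rho=0\iff(e^{i\ell\xi}-1)f^+=(e^{ib\xi}-1)f\quad\text{for all }\xi.\tag{2.5}$$
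Define the meromorphic functions
$$R(\xi)=\frac{e^{ib\xi}-1}{e^{i\ell\xi}-1},\qquad\Theta(\xi)=-\tfrac12\sigma^2\xi-i\lambda(\ell R(\xi)-b).$$
They are analytic for $|\xi|<\xi_*$, and $\Theta$ has a simple pole at $\xi_*$ with residue $\lambda(1-\omega)$. This residue is real only when $a=b$, and it then equals $2\lambda$. Hence
$$U\text{ is resonant}\iff\lambda(1-\omega)=\kappa j\text{ for some integer }j\ge0.\tag{2.6}$$

## 3 The Finite-Horizon Problem

If $U$ has one sign, the mean of $\mu_t$ jumps at every shock. From now on $U$ contains both signs.

### 3.1 Light tails make every shock visible

A law $\mu$ satisfies *Carleman's condition* if the numbers $m_n=\langle x^{2n},\mu\rangle^{1/2n}$ are finite and $\sum_n1/m_n=\infty$. Such a law is determined by its moments [1].

**Lemma 3.1.** Let $U=\{a,-b\}$ be non-resonant. Let $(\rho_t)$ be a deterministic measurable flow on an interval, with each moment essentially bounded. Suppose that $f(t,\cdot)$ is smooth and equals $\widehat{\rho_t^X}$ for a.e. $t$, and that
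$$f(t,\xi)-f(s,\xi)=\int_s^t\langle Le_\xi,\rho_r\rangle\,dr.$$
Then $f(t,\cdot)$ has a zero of infinite order at $\xi_*$ for a.e. $t\in H:=\{t:D\rho_t=0\}$.

*Proof.* The Taylor coefficients $c_j(t)$ of $f(t,\cdot)$ at $\xi_*$ are absolutely continuous in $t$. By (2.5), $c_0=0$ a.e. on $H$. Suppose that $c_0,\dots,c_{j-1}$ vanish a.e. on $H$. For a.e. $t\in H$, (2.5) gives
$$f^+(t,\xi)=\frac{\omega-1}{i\ell}\,c_j(t)(\xi-\xi_*)^{j-1}+O(|\xi-\xi_*|^j).$$
An absolutely continuous function has zero derivative a.e. on its zero set. The coefficient of order $j-1$ in (2.4) thus yields
$$0=c_{j-1}'(t)=\xi_*\big(\lambda(1-\omega)-\kappa j\big)c_j(t)\quad\text{a.e. on }H.$$
By (2.6), $c_j=0$ a.e. on $H$. $\square$

**Theorem 3.2.** Let $U=\{a,-b\}$ be non-resonant, and let $\mu_0$ satisfy Carleman's condition.

(i) For every control, almost surely, $\mu_t$ jumps at every shock.

(ii) For every $T>0$, both $\inf_\alpha J_T(\alpha)$ and $\inf_\alpha F_T(\alpha)$ are positive.

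*Proof.* If $\mu$ satisfies Carleman's condition, then $\hat\mu$ has no zero of infinite order at $\xi_*$. Otherwise the laws $(1+\cos\xi_*x)\mu$ and $(1+\sin\xi_*x)\mu$ would have the same moments as $\mu$, and at least one of them differs from $\mu$.

(i) Fix a path of $N$ and a bounded time interval. By (2.1), $m_n(\mu_t)\le m_n(\mu_0)+Cn$ on this interval. Since $m_n(\mu_0)$ is nondecreasing, Cauchy condensation gives $\sum_n(m_n(\mu_0)+Cn)^{-1}=\infty$. So each $\mu_t$ satisfies Carleman's condition. Applying Lemma 3.1 between consecutive shocks shows that $\{t:D\rho_t=0\}$ is Lebesgue null. By predictability,
$$\mathbb E\int\mathbf 1_{\{D\rho_t=0\}}\,dN_t=\lambda\,\mathbb E\int\mathbf 1_{\{D\rho_t=0\}}\,dt=0.$$

(ii) Suppose that $\min\{J_T(\alpha^n),F_T(\alpha^n)\}\to0$. Each moment of $\bar\rho_t^n$ is bounded uniformly in $n$ and $t\le T$. Along a subsequence, $\bar\rho^n_t\,dt$ converges weakly to some $\rho_t\,dt$ with the same moment bounds. Lemma 2.2 gives $D\rho_t=0$ for a.e. $t$. By (2.3), the characteristic function of $\bar\mu^n_t$ converges to
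$$f(t,\xi)=\hat\mu_0(\xi)+\int_0^t\langle Le_\xi,\rho_s\rangle\,ds,$$
so $f(t,\cdot)=\widehat{\rho^X_t}$ for a.e. $t$. By Lemma 3.1 and continuity of the Taylor coefficients at $t=0$, the function $\hat\mu_0$ has a zero of infinite order at $\xi_*$. This is a contradiction. $\square$

### 3.2 Construction of hidden shocks

The first lemma turns a family of densities into a strict control.

**Lemma 3.3.** Let $I=[0,T]$ or $[0,\infty)$, and let $U_0\subset U$ be finite. For $u\in U_0$, let $r_u\in C^{1,2}(I\times\mathbb R)$ be positive, with $\sum_ur_u(t,x)\,dx\in\mathcal P_2$. Put $E_u=\partial_tr_u-L_u^*r_u$, and assume that
$$\sum_ur_u(t,x-u)=\sum_ur_u(t,x),\qquad\sum_uE_u=0,\qquad|E_u|\le C(t)\,r_u,\tag{3.1}$$
with $C(t)$ locally bounded. Then there are an initial law and a control such that $\mu_t=\sum_ur_u(t,x)\,dx$ for all $t\in I$, almost surely.

**Lemma 3.4.** Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing.

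(i) Suppose that $\int_1^\infty w(x)x^{-2}dx<\infty$. For each $\varepsilon>0$ there is a smooth positive probability density $p$, with all moments finite, such that
$$\int e^{w(|x|)}p\,dx<\infty,\qquad\operatorname{supp}\hat p\subset[-\varepsilon,\varepsilon],\qquad|p^{(j)}|\le\varepsilon^jp\quad(j\ge0).$$

(ii) Suppose that the integral diverges and $s\mapsto w(e^s)$ is convex. Then every law that integrates $e^{w(|x|)}$ satisfies Carleman's condition.

**Theorem 3.5.** Let $\kappa,\sigma\ge0$ and $T<\infty$. In each case below there are an initial law $\mu_0$ and a control for which $\mu_t$ is deterministic and continuous on $[0,T]$.

(i) $U=\{a,-b\}$ is resonant. Here $\mu_0$ has an exponential moment, and the conclusion holds on $[0,\infty)$.

(ii) $U=\{a,-b\}$, and $w\ge0$ is nondecreasing with $\int_1^\infty w(x)x^{-2}dx<\infty$. Here $\mu_0$ integrates $e^{w(|x|)}$.

(iii) $U$ has at least three points and contains both signs. Here $\mu_0$ has an exponential moment.

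By Theorem 3.2 and Lemma 3.4(ii), the integral condition in (ii) is also necessary when $U$ is non-resonant and $w(e^s)$ is convex.

*Proof.* (i) By scaling, take $a=b=1$. For $0\le k\le\beta$ put
$$y_k=k-\frac\beta2,\qquad\pi_k^{+1}=2^{-\beta}\binom\beta k\Big(1-\frac k\beta\Big),\qquad\pi_k^{-1}=2^{-\beta}\binom\beta k\frac k\beta.$$
Let $p_t$ be the density of the solution of $dY=-\kappa Y\,dt+\sigma\,dW$ started from the density $1/(\pi\cosh x)$. Then $|p_t'|\le e^{\kappa t}p_t$. Set $r_u(t,x)=\sum_k\pi_k^up_t(x-y_k)$, so that
$$E_u=-\sum_k\pi^u_k(\kappa y_k+\lambda u)\,p_t'(x-y_k).$$
The three conditions in (3.1) follow, in order, from $\pi_k^{+1}=\pi_{k+1}^{-1}$, from $\sum_u\pi_k^u(\kappa y_k+\lambda u)=0$, and from the bound on $p_t'$.

*A reduction for (ii) and (iii).* Put $\mathcal D=\partial_t+\kappa\xi\partial_\xi+\frac12\sigma^2\xi^2$. We will find functions $f^u(t,\xi)$, with $f^u(t,-\xi)=\overline{f^u(t,\xi)}$ for real $\xi$, such that
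$$\sum_u(e^{iu\xi}-1)f^u=0,\qquad\sum_ug^u=0,\quad\text{where }g^u:=(\mathcal D+i\lambda u\xi)f^u.\tag{3.2}$$
Their values $f^u(t,0)$ will form a positive probability vector independent of $t$.

Given a probability density $p$, let $p_t(x)=e^{\kappa t}p(e^{\kappa t}x)$ and define $r_u$ by $\hat r_u=f^u\hat p_t$. Since $(\partial_t+\kappa\xi\partial_\xi)\hat p_t=0$, we have $\hat E_u=g^u\hat p_t$. The two identities in (3.1) then follow from (3.2). It remains to choose $p$ so that, uniformly on $[0,T]\times\mathbb R$,
$$r_u=\big(f^u(t,0)+O(\varepsilon)\big)p_t,\qquad E_u=O(1)\,p_t.\tag{3.3}$$
For small $\varepsilon$, Lemma 3.3 then applies.

(ii) For $|\xi|<\xi_*$ define
$$f(t,\xi)=\exp\int_0^t\xi e^{-\kappa s}\,\Theta(\xi e^{-\kappa s})\,ds,\qquad f^a=Rf,\qquad f^{-b}=(1-R)f.$$
We have $(\partial_t+\kappa\xi\partial_\xi)f=\xi\Theta f$, so (3.2) holds. Also $R(0)=b/\ell\in(0,1)$.

Take $p$ from Lemma 3.4(i), with $\varepsilon e^{\kappa T}\le\xi_*/4$. Each of the functions $f^u,g^u$ is a power series $\sum_jh_j(t)\xi^j$ with $|h_j(t)|\le C(2/\xi_*)^j$. Its product with $\hat p_t$ is the Fourier transform of $\sum_jh_j(t)\,i^jp_t^{(j)}$. Since $|p_t^{(j)}|\le(\varepsilon e^{\kappa T})^jp_t$, we obtain (3.3). The initial law is $p\,dx$.

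(iii) Choose distinct $u_1,u_2,u_3\in U$ and a positive probability vector $(\pi_j)$ with $\sum_j\pi_ju_j=0$. Let $M(\xi)$ be the matrix whose $j$th column is
$$\Big(1,\ u_j,\ \frac{1+i\xi u_j-e^{i\xi u_j}}{\xi^2}\Big)^{\!\top}.$$
At $\xi=0$ the last entry is $u_j^2/2$, so $\Delta=\det M$ satisfies $\Delta(0)\ne0$. Define the even function $Q(\xi)=\Delta(\xi)\Delta(-\xi)/\Delta(0)^2$, and put
$$f=Q^2e^{-v(t)\xi^2/2},\qquad h=\frac Q\lambda\Big(cQ-\frac{2\kappa Q'}\xi\Big)e^{-v(t)\xi^2/2}.$$
Here the real constant $c$ is chosen so that $h(t,0)=\frac12\sum_j\pi_ju_j^2$. The function $v$ solves $v'+2\kappa v=\sigma^2+2c$, with $v(0)$ so large that $v\ge1$ on $[0,T]$. Then $\mathcal Df=-\lambda\xi^2h$. It follows that
$$(f^{u_1},f^{u_2},f^{u_3})^\top=M^{-1}(f,-i\xi h,h)^\top$$
satisfies (3.2), with $f^{u_j}(t,0)=\pi_j$.

The factor $Q$ cancels the denominator $\Delta$. Thus $f^u$ and $g^u$ are Gaussians multiplied by entire functions of exponential type with polynomial growth on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, they are Fourier transforms of real signed measures $\nu$ with $\int e^{|y|}\,d|\nu|\le C$, uniformly in $t\le T$. Take $p(x)=\varepsilon/(\pi\cosh\varepsilon x)$. Then
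$$\Big|\frac{p_t(x-y)}{p_t(x)}-1\Big|\le\exp(\varepsilon e^{\kappa T}|y|)-1,$$
so $\nu*p_t=(\nu(\mathbb R)+O(\varepsilon))p_t$. This gives (3.3), and $\mu_0\le Cp\,dx$ has an exponential moment. $\square$

## 4 The Long-Run Problem

Under mean reversion, heavy tails help only for a finite time.

**Theorem 4.1 (Integrality).** Let $U=\{a,-b\}$, $\kappa>0$ and $\sigma\ge0$. The following are equivalent.

(i) $a=b$ and $2\lambda/\kappa$ is an integer.

(ii) Some control hides the shocks on $[0,\infty)$ from some $\mu_0\in\mathcal P_2$.

(iii) $\mathsf j(\mu_0)=\mathsf f(\mu_0)=0$ for every $\mu_0\in\mathcal P_2$.

(iv) $\min\{\mathsf j(\mu_0),\mathsf f(\mu_0)\}=0$ for some $\mu_0\in\mathcal P_2$.

*Proof.* Theorem 3.5(i) shows that (i) implies (ii). After scaling, the upper bound (5.1), proved independently below, shows that (i) implies (iii). Each of (ii) and (iii) implies (iv).

Assume (iv). Choose controls $\alpha^n$ and times $T_n\to\infty$ with $\min\{J_{2T_n}(\alpha^n),F_{2T_n}(\alpha^n)\}=o(T_n)$. By (2.1), $\mathbb EX_t^2$ is bounded uniformly in time and in the control. Hence the averages $T_n^{-1}\int_0^{T_n}\bar\rho^n_t\,dt$ have a weak limit point $\rho$, and functions of linear growth pass to the limit. Integrating (2.3) and dividing by $T_n$ gives
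$$\langle Le_\xi,\rho\rangle+\lambda\langle e_\xi,D\rho\rangle=0.\tag{4.1}$$
Lemma 2.2, with $T=2T_n$, gives $D\rho=0$. By (2.4) and (2.5), the characteristic function $f$ of $\rho^X$ solves
$$\kappa f'=\Theta f\quad\text{on }(-\xi_*,\xi_*).$$

In particular $f$ is analytic near $0$. A characteristic function with this property extends analytically to a strip around the whole real axis [10, Theorem 7.1.1]. So $\kappa f'/f=\Theta$ as meromorphic functions in that strip. The residue of $f'/f$ at $\xi_*$ is the order of vanishing $j\ge0$ of $f$ there. Therefore $\kappa j=\lambda(1-\omega)$, and (2.6) gives (i). $\square$

**Remark 4.2.** In the resonant case the differential equation gives $f(\xi)=\cos^\beta(a\xi/2)\,e^{-\sigma^2\xi^2/(4\kappa)}$. The only stationary law with hidden shocks is thus a centered binomial law convolved with a Gaussian.

## 5 An Example with Explicit Rates

**Theorem 5.1.** Let $U=\{-1,1\}$, $\kappa>0$, $\beta=2\lambda/\kappa\ge1$ and $\mu_0\in\mathcal P_2$. There is an absolute constant $C$ such that, for every $\sigma\ge0$,
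$$\max\{\mathsf j(\mu_0),\mathsf f(\mu_0)\}\le3\,|\sin\pi\beta|\,2^{-\beta},\tag{5.1}$$
$$\mathsf j(\mu_0)\ge\sin^2(\pi\beta)\,e^{-C(\beta+\sigma^2/\kappa)}.\tag{5.2}$$
If $\sigma=0$, then
$$\mathsf j(\mu_0)\ge C^{-1}\beta^{-4}\,|\sin\pi\beta|\,2^{-\beta}.\tag{5.3}$$

In the proofs, $C$ is an absolute constant that may change from line to line.

### 5.1 Proof of the upper bound

Let $n=\lceil\beta\rceil$ and $\theta=\beta-n+1\in(0,1]$. Consider the chain on $\{0,\dots,n\}$ that steps up with probability $p_k$ and down otherwise, where $p_k=1-k/\beta$ for $k<n$ and $p_n=0$. Its reversible law is given by $\pi_k=\binom\beta k/Z$ for $k<n$ and $\pi_n=\pi_{n-1}\theta/\beta$. Since $Z\ge2^{n-1}$ and $\binom\beta{n-1}\le n\le2\beta$,
$$\pi_n\le4\theta\,2^{-\beta}.$$

Give the agent an independent label $K_0\sim\pi$, and fix $h>0$. At the times $0,h,2h,\dots$ and just after each shock, draw a new action, equal to $+1$ with probability $p_K$. At a shock, replace $K$ by $K+\alpha$. Given $N$, both $K_t$ and $K_{t-}+\alpha_t$ have law $\pi$ and are independent of $W$.

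Let $Y_t=\sigma\int_0^te^{-\kappa(t-s)}dW_s$ and $V_t=X_t-Y_t-(K_t-\beta/2)$. The process $V$ is continuous, and
$$\dot V_t=-\kappa V_t-\kappa(1-\theta)\mathbf 1_{\{K_t=n\}}-\lambda\big(\alpha_t-(2p_{K_t}-1)\big).$$
Given $N$, the values of the last bracket on successive sampling intervals are martingale differences of variance at most one. These intervals have length at most $h$. Therefore
$$\limsup_{t\to\infty}\mathbb E|V_t|\le(1-\theta)\pi_n+\lambda\sqrt{h/\kappa}.$$
Both $\mu_t$ and $S\rho_t$ lie within $\mathcal W_1$-distance $\mathbb E[|V_t|\mid N]$ of the deterministic law of $Y_t+K_0-\beta/2$. So the expected integrands of $J_T$ and $F_T$ are at most $2\mathbb E|V_t|$. Letting $h\to0$ bounds both values by $8\theta(1-\theta)2^{-\beta}$. Since $\sin\pi\theta\ge\pi\theta(1-\theta)$, (5.1) follows. $\square$

### 5.2 Proof of the lower bound without idiosyncratic noise

Use the coordinate $y=x+\beta/2$. Between shocks, the velocity is $-\kappa y$ under the action $+1$ and $\kappa(\beta-y)$ under the action $-1$. We construct test functions that satisfy a pointwise inequality for both actions.

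*Step 1: the interval $[0,\beta]$.* For $-1<y<\beta+1$ put
$$B(y)=\frac{\Gamma(y+1)\Gamma(\beta-y+1)}{\Gamma(\beta+1)}=(\beta+1)\int_0^1s^y(1-s)^{\beta-y}ds.$$
On $[0,\beta]$ we have
$$2^{-\beta}\le B\le1,\qquad|B'|\le2\beta.\tag{5.4}$$
Indeed, the integrand is at least $\min(s,1-s)^\beta$, and $B$ is convex with $B(0)=B(\beta)=1$. The derivative bound follows from $0<(\log\Gamma)''\le2$ on $[1,\infty)$.

Let $h_0(y)=|\sin\pi y|\,B(y)$. For $0<y\le\beta$,
$$h_0(y-1)=\frac{|\sin\pi y|}y(\beta-y+1)B(y).$$
Hence $h_0$ extends to $[-1,\beta]$ with supremum and Lipschitz constant at most $C\beta^2$, and
$$y\,h_0(y-1)-(\beta-y)h_0(y)=|\sin\pi y|\,B(y),\qquad0\le y\le\beta.$$
Set $h(y)=h_0(\beta-1-y)-h_0(y)$ on $[-1,\beta]$, and $c=\beta^{-1}|\sin\pi\beta|\,2^{-\beta}$. Adding the last identity at $y$ and at $\beta-y$ gives
$$(\beta-y)h(y)-y\,h(y-1)=\big(|\sin\pi y|+|\sin\pi(\beta-y)|\big)B(y)\ge\beta c.\tag{5.5}$$

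*Step 2: the whole line.* Extend $h$ linearly to zero on $[-2,-1]$ and $[\beta,\beta+1]$, and by zero beyond. Let $H\in[1,C\beta^2]$ bound its supremum and its Lipschitz constant. Define
$$g(y)=\begin{cases}2H,&y<0,\\ \big(h(y)+h(y-1)\big)/\beta,&0\le y\le\beta,\\-2H,&y>\beta.\end{cases}$$
We claim that, for all real $y$,
$$h(y)-y\,g(y)\ge c,\qquad-h(y-1)+(\beta-y)g(y)\ge c.\tag{5.6}$$
On $[0,\beta]$, both left sides equal the left side of (5.5) divided by $\beta$. In particular $h(0)\ge c$ and $-h(\beta-1)\ge c$. For $y<0$, the first expression is at least $h(0)$ and the second is at least $H\ge c$. For $y>\beta$, the first is at least $H$ and the second is at least $-h(\beta-1)$. This proves the claim.

*Step 3: integration along the state.* Let $\varphi(y)=\sum_{j\ge1}h(y-j)$ and $\psi(y)=\kappa^{-1}\int_0^yg$. Then $\varphi(y+1)-\varphi(y)=h(y)$, and (5.6) reads
$$L_u\psi(y)+\varphi(y+u)-\varphi(y)\ge c,\qquad u=\pm1.$$
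The chain rule for $\psi$ is valid along the state, because its velocity vanishes at almost every time spent at the two discontinuities of $g$. Writing $Y=X+\beta/2$, we obtain
$$\mathbb E\psi(Y_T)-\mathbb E\psi(Y_0)\ge cT+\mathbb E\int_0^T\langle\lambda\psi-\varphi,D\rho_t\rangle\,dt\ge cT-\operatorname{Lip}(\lambda\psi-\varphi)\,J_T(\alpha).$$
The left side is bounded in $T$, and $\operatorname{Lip}(\lambda\psi-\varphi)\le\beta H+(\beta+4)H\le C\beta^3$. Dividing by $T$ and letting $T\to\infty$ proves (5.3). $\square$

### 5.3 Proof of the lower bound for arbitrary $\sigma$

We may assume that $\beta$ is not an integer. Put $\Lambda=\beta+\sigma^2/\kappa$. Fix a control, let $\varepsilon=\limsup_TJ_T/T$, and let $\rho$ be a weak limit point of $T^{-1}\int_0^T\bar\rho_t\,dt$ as $T\to\infty$. Then (4.1) holds, and $d(\xi)=\langle e_\xi,D\rho\rangle$ satisfies $|d(\xi)|\le\varepsilon|\xi|$.

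*Step 1: comparison with a fractional binomial law.* Let $f=\widehat{\rho^X}$. We have $d=(\cos\xi-1)f+i\sin\xi\,\langle ue_\xi,\rho\rangle$. Eliminating $\langle ue_\xi,\rho\rangle$ from (4.1) gives, for $0<\xi<\pi$,
$$f'+\Big(\frac{\sigma^2\xi}{2\kappa}+\frac\beta2\tan\frac\xi2\Big)f=\frac\beta2\Big(\frac1\xi-\frac1{\sin\xi}\Big)d.$$
The right side has modulus at most $\beta\varepsilon/\cos(\xi/2)$. The homogeneous equation is solved by $f_*(\xi)=\cos^\beta(\xi/2)e^{-\sigma^2\xi^2/(4\kappa)}$. Since $\beta\ge1$, variation of constants yields
$$|f(\xi)-f_*(\xi)|\le\beta\varepsilon\int_0^\xi\frac{\cos(\xi/2)}{\cos^2(\eta/2)}\,d\eta\le2\beta\varepsilon.\tag{5.7}$$

*Step 2: polynomial approximation.* Let $M_t$ be the stochastic integral in (2.1). The exponential martingale and the inequality $e^z-1-z\le z^2$ for $|z|\le1$ give $\mathbb Ee^{\pm M_t}\le e^{\Lambda/4}$. Hence $f$ is analytic and bounded by $2e^{\Lambda/4}$ on $\{|\operatorname{Im}\xi|<1\}$.

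Write $f_*(\pi-z)=z^\beta G(z)$. On the unit disc, $G$ is analytic and $|1/G|\le e^{C\Lambda}$. So $f(\pi-z)/G(z)$ is analytic and bounded by $e^{C\Lambda}$ there. By (5.7), it is within $e^{C\Lambda}\varepsilon$ of $z^\beta$ on $[0,\frac12]$. Take its Taylor polynomial of degree $n$ and substitute $z=t/2$. The distance $d_n$ in $L^2(0,1)$ from $t^\beta$ to the polynomials of degree at most $n$ then satisfies
$$d_n\le e^{C\Lambda}(\varepsilon+2^{-n}).$$

*Step 3: the exact distance.* For $n>\beta$, the Müntz distance formula [5, Section 4.2] and the reflection formula give
$$d_n=\frac1{\sqrt{2\beta+1}}\prod_{k=0}^n\frac{|\beta-k|}{\beta+k+1}=\frac{|\sin\pi\beta|}{\pi\sqrt{2\beta+1}}\,\frac{\Gamma(\beta+1)^2}{\Gamma(2\beta+1)}\int_0^1(1-t)^{n-\beta}t^{2\beta}dt.$$
The Gamma quotient is at least $4^{-\beta}$, by (5.4) with $2\beta$ in place of $\beta$. Restricting the integral to $[0,\frac14]$ gives $d_n\ge|\sin\pi\beta|\,e^{-C\beta}(3/4)^n$. Thus
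$$\varepsilon\ge\delta(3/4)^n-2^{-n},\qquad\delta=|\sin\pi\beta|\,e^{-C\Lambda},$$
where we take $C\ge1$. Choose the least $n$ with $(3/2)^n\ge2/\delta$. Then $n>\beta$ and $(3/2)^n\le3/\delta$, so $\varepsilon\ge2^{-n}\ge\delta^2/9$. This proves (5.2). $\square$

**Remark 5.2.** We do not determine the exact exponential rate of $\mathsf j$ when $\sigma>0$. For $\mathsf f$ at non-integer $\beta$, we prove only positivity and the upper bound (5.1). The long-run problem with three or more actions is also left open.

## Appendix A Proofs of Auxiliary Results

*Proof of Lemma 2.2.* Put $Z_t=\langle\varphi,D\rho_t\rangle$. This process is bounded, and $|Z_t|\le C\,\mathcal W_1(\rho^X_t,S\rho_t)$. That gives the estimate with $J_T$.

Next let $Y_t=\langle\varphi,\mu_t-\bar\mu_t\rangle$. By (2.2) and (2.3), $Y_0=0$ and $dY_t=B_t\,dt+Z_t\,dN_t$, with $B$ and $Y$ bounded. Hence
$$\mathbb EY_t^2=\mathbb E\int_0^t\big(2Y_sB_s+2\lambda Y_sZ_s+\lambda Z_s^2\big)ds,$$
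so $\mathbb E\int_0^tZ_s^2\,ds\le C\,\mathbb E|Y_t|+C\int_0^t\mathbb E|Y_s|\,ds$. Integrate over $t\in[0,T]$ and use $|Y_t|\le C\,\mathcal W_1(\mu_t,\bar\mu_t)$. $\square$

*Proof of Lemma 3.3.* With $0/0=0$, define the rates
$$q_{uv}=\frac{E_u^-}{r_u}\,\frac{E_v^+}{\sum_{v'}E_{v'}^+},$$
where $E^\pm$ denote positive and negative parts. By (3.1), these rates are bounded on bounded time intervals, and $\sum_v(r_vq_{vu}-r_uq_{uv})=E_u$.

At time zero and just after each shock, draw an action $\vartheta_t$ with probabilities proportional to $r_u(t,X_t)$. Between shocks, let it switch from $u$ to $v$ at rate $q_{uv}(t,X_t)$. This can be done by thinning a Poisson clock built from the variables $I_k$. Set $\alpha_t=\vartheta_{t-}$.

Fix a path of $N$. Suppose that $(X_\tau,\vartheta_\tau)$ has density $r(\tau)$, where $\tau$ is zero or a shock. Until the next shock, the law $m(t)$ of $(X_t,\vartheta_t)$ solves
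$$m_u(t)=(P^u_{t-\tau})^*r_u(\tau)+\int_\tau^t(P^u_{t-s})^*\sum_v(m_vq_{vu}-m_uq_{uv})(s)\,ds,$$
where $P^u$ is the semigroup of $L_u$. The family $r$ solves the same equation, as one sees by testing against the Schwartz functions $P^u_{t-s}\varphi$ with $\varphi\in C_c^\infty$. Gronwall's inequality in total variation gives $m=r$.

At the next shock, the first identity in (3.1) preserves the law of the state, and the new draw restores the joint density $r$. Induction over the shocks completes the proof. $\square$

*Proof of Lemma 3.4.* (i) Replace $w(x)$ by $w(x)+\sqrt x$, and put $n_j=\lceil2w(2^{j+1})\rceil$. The integral condition gives $\sum_jn_j2^{-j}<\infty$. Let the sequence $(a_i)$ contain $n_j$ copies of $2^{2-j}$ for each $j\ge j_0$, with $j_0$ so large that $A=\sum_ia_i\le\varepsilon/4$. Following Ingham [8], set
$$Q(x)=\prod_i\frac{\sin a_ix}{a_ix}.$$
Integration by parts in $\frac12\int_{-1}^1(it)^ke^{ity}dt$ shows that $\sin y/y$ and all its derivatives are bounded by $\min(1,2/|y|)$. Leibniz's rule then gives
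$$|Q^{(k)}(x)|\le A^k\prod_i\min\Big(1,\frac2{a_i|x|}\Big).$$
For $2^j\le|x|\le2^{j+1}$ and $j\ge j_0$, the product is at most $2^{-n_j}\le e^{-w(|x|)}$. Now put
$$P=\sum_{k\ge0}(2A)^{-2k}\big(Q^{(k)}\big)^2.$$
This function is bounded, and $P\le\frac43e^{-2w(|x|)}$ for large $|x|$. It is positive because $Q$ is entire and not identically zero. The series converges in $L^1$, so $\operatorname{supp}\hat P\subset[-2A,2A]$. By Leibniz's rule and the Cauchy–Schwarz inequality,
$$|P^{(j)}|\le\sum_{i=0}^j\binom ji\sum_k(2A)^{-2k}\big|Q^{(k+i)}Q^{(k+j-i)}\big|\le(4A)^jP.$$
Take $p=P/\int P$.

(ii) The function $k(x)=xw'(x+)$ is nondecreasing, and $\int_1^\infty k(x)x^{-2}dx=\infty$. So $x_n=\inf\{x\ge1:k(x)\ge n\}$ is finite. Since $k(x)\le1+\#\{n\ge1:x_n\le x\}$, we have $\sum_n1/x_n=\infty$, and by monotonicity $\sum_n1/x_{2n}=\infty$.

The function $x^ne^{-w(x)}$ is nonincreasing beyond $x_n$, so it is bounded by $x_n^n$. If $\mu$ integrates $e^{w(|x|)}$, it follows that $m_n(\mu)\le Cx_{2n}$. This gives Carleman's condition. $\square$
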